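# A Short Proof of the Error Bounds for Distributed Sparse Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Tian and Gu (2016) on one-round distributed sparse linear discriminant analysis (LDA). The proof consists of one algebraic identity and two elementary lemmas. It uses the curvature of the population covariance matrix only, so the restricted eigenvalue condition and the random matrix theory behind it are not needed. The same argument holds for every local sample size, and gives explicit constants, a smaller failure probability and a sharper leading term. We also show that the original statement needs a lower bound on the signal, which its proof uses implicitly. Our general bound covers signals of every size.

## 1 Introduction

Linear discriminant analysis is a basic method for classifying high dimensional data. For two equally likely classes $N(\mu_1,\Sigma^*)$ and $N(\mu_2,\Sigma^*)$ in $\mathbb R^d$, the Bayes classifier projects an observation onto the direction

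$$\beta^*=\Theta^*\mu_d,\qquad\text{where }\ \Theta^*=\Sigma^{*-1},\quad \mu_d=\mu_1-\mu_2 .$$

When $\beta^*$ is sparse, it can be estimated by a linear program (Cai and Liu, 2011).

Tian and Gu (2016), abbreviated TG below, considered $N$ observations spread over $m$ machines. In their method, every machine solves this program, corrects the bias of the solution and transmits one vector. The average of these vectors is then thresholded. Their main result, Theorem 4.6, bounds the $\ell_\infty$ error by a constant multiple of

$$M\|\beta^*\|_1\left(\sqrt{\frac{\log d}{N}}+\max(s,s')\frac{m\log d}{N}\right),\tag{1.1}$$

and the $\ell_2$ and $\ell_1$ errors by $\sqrt s$ and $s$ times as much. Here $s$ is the sparsity of $\beta^*$, while $s'$ and $M$ bound the sparsity and the $\ell_1$ norm of the columns of $\Theta^*$. Their proof passes through nine lemmas and assumes a restricted eigenvalue (RE) condition on every local sample covariance matrix. They verify that condition separately, using a theorem of Raskutti et al. (2010).

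In this paper, we show that most of this machinery can be removed. There are two reasons.

First, the tuning parameters of TG are proportional to $\ell_1$ bounds on the targets. They therefore control the sampling error on a whole $\ell_1$ ball, although the original proof uses this control only at the target. The estimator lies in the same ball, so it nearly solves the *population* equation, whose matrix is well conditioned. One lemma of a few lines then handles both the LDA program and the precision matrix program, with no RE condition.

Second, the within-class scatter matrix of any group of machines is exactly a sum of independent Gaussian outer products. A single scalar tail lemma thus covers both the individual machines and their average. No comparison with an auxiliary covariance matrix centered at the true means is required.

The shorter proof also gives more. The failure probability drops from $(18m+4)/d$ to $4m/d$. With a smaller threshold, the factor $M\|\beta^*\|_1$ in the first term of (1.1) improves to $1+\|\beta^*\|_2$.

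**Notation** We write $[m]=\{1,\dots,m\}$, and $e_j$ is the $j$-th coordinate vector. For a vector $x$, $\|x\|_q$ is its $\ell_q$ norm, $\|x\|_0$ is the size of its support, and $x_T$ is its restriction to an index set $T$. For a matrix $A$, we put $\|A\|_{\infty,\infty}=\max_{i,j}|A_{ij}|$. The $j$-th column of $\Theta^*$ is $\theta_j^*$. The support of $\beta^*$ is $S$, and $s=|S|$.

## 2 Related Work

In this section, we review the closest earlier results and identify the ideas that we borrow.

The estimator and the theorem are due to TG, and we know of no other proof of that theorem. Their method builds on the averaging of debiased regression estimators by Lee et al. (2015) and Battey et al. (2015). Our final thresholding step is the one used by Lee et al. and by TG. Later work on distributed multiclass LDA (Bao et al., 2022; Chen and Sun, 2022) analyzes different algorithms with several rounds of communication.

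Passing from an empirical constraint to a population constraint is a known device. Cai et al. (2011, Theorem 6) use it for the CLIME precision matrix estimator. Their argument goes through an entrywise bound, which here would cost an extra factor of $M$. Belloni et al. (2018, Section 3) formulate the general principle: combine concentration on an $\ell_1$ ball with identifiability in the population. Our Lemma A.1 is an instance of this principle, completed by the cone inequality familiar from Candès and Tao (2007) and Bickel et al. (2009).

Writing a debiased estimator as a linear term plus products of errors is also standard (Javanmard and Montanari, 2014; van de Geer et al., 2014; Zhang and Zhang, 2014). Neykov et al. (2015) develop such expansions for estimating equations, including sparse LDA. Our identity (A.5) rearranges the expansion of TG, and its symmetry between the two programs is explicit in Chernozhukov et al. (2018). The Gaussian calculations in Lemma A.2 are classical (Anderson, 2003; Wainwright, 2019, Chapter 2).

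Our contribution is to show that these elementary ingredients suffice for the whole theorem, with one hypothesis fewer. The proofs below invoke none of the cited results.

## 3 Distributed Sparse Linear Discriminant Analysis

In this section, we recall the estimator of TG, which we analyze without modification.

Machine $l\in[m]$ holds $n_1=rn$ observations $X_i^{(l)}\sim N(\mu_1,\Sigma^*)$ and $n_2=(1-r)n$ observations $Y_i^{(l)}\sim N(\mu_2,\Sigma^*)$, where $0<r\le 1/2$. All $N=mn$ observations are independent. From its class means $\widehat\mu_1^{(l)}$ and $\widehat\mu_2^{(l)}$, the machine forms $\widehat\mu_d^{(l)}=\widehat\mu_1^{(l)}-\widehat\mu_2^{(l)}$ and

$$\widehat\Sigma^{(l)}=\frac1n\left[\sum_{i=1}^{n_1}(X_i^{(l)}-\widehat\mu_1^{(l)})(X_i^{(l)}-\widehat\mu_1^{(l)})^\top+\sum_{i=1}^{n_2}(Y_i^{(l)}-\widehat\mu_2^{(l)})(Y_i^{(l)}-\widehat\mu_2^{(l)})^\top\right].$$

**Algorithm 1** (Tian and Gu, 2016). The tuning parameters are $\lambda$, $\lambda'$ and $t$.

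**Workers:** Machine $l$ solves

$$\widehat\beta^{(l)}\in\operatorname{argmin}\big\{\|\beta\|_1:\ \|\widehat\Sigma^{(l)}\beta-\widehat\mu_d^{(l)}\|_\infty\le\lambda\big\},\tag{3.1}$$

$$\widehat\theta_j^{(l)}\in\operatorname{argmin}\big\{\|\theta\|_1:\ \|\widehat\Sigma^{(l)}\theta-e_j\|_\infty\le\lambda'\big\},\qquad j\in[d],\tag{3.2}$$

and transmits the vector with coordinates

$$\widetilde\beta_j^{(l)}=\widehat\beta_j^{(l)}+\widehat\theta_j^{(l)\top}\big(\widehat\mu_d^{(l)}-\widehat\Sigma^{(l)}\widehat\beta^{(l)}\big).\tag{3.3}$$

**Master:** The output $\bar\beta$ is given by

$$\beta^{\mathrm{avg}}=\frac1m\sum_{l=1}^m\widetilde\beta^{(l)},\qquad \bar\beta_j=\beta_j^{\mathrm{avg}}\,\mathbb 1\big(|\beta_j^{\mathrm{avg}}|>t\big).\tag{3.4}$$

## 4 Main Theory

In this section, we state a general bound and then specialize it to the theorem of TG. We keep their two assumptions on the population and omit their RE condition (Condition 4.4 there).

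**Assumption 4.1.** *All eigenvalues of $\Sigma^*$ lie in $[1/K,K]$, where $K\ge1$.*

**Assumption 4.2.** *For every $j\in[d]$, we have $\|\theta_j^*\|_0\le s'$ and $\|\theta_j^*\|_1\le M$.*

These assumptions force $s'\ge1$ and $KM\ge1$, because $M\ge\Theta^*_{11}\ge1/K$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, let*

$$\lambda\ge 6K\big(\|\beta^*\|_1+r^{-1/2}\big)\sqrt{\frac{\log d}{n}},\qquad \lambda'\ge 6KM\sqrt{\frac{\log d}{n}},\tag{4.1}$$

$$t\ge 5K\big(\|\beta^*\|_2+r^{-1/2}\big)\sqrt{\frac{\log d}{N}}+9K(s+s')\lambda\lambda'.\tag{4.2}$$

*With probability at least $1-4m/d$, all the programs (3.1) and (3.2) are feasible, and every choice of minimizers gives $\operatorname{supp}(\bar\beta)\subseteq S$ and*

$$\|\bar\beta-\beta^*\|_\infty\le2t,\qquad\|\bar\beta-\beta^*\|_2\le2\sqrt s\,t,\qquad\|\bar\beta-\beta^*\|_1\le2st.\tag{4.3}$$

Appendix A contains the proof. Substituting the tuning parameters of TG yields their theorem.

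**Corollary 4.4** (Theorem 4.6 of TG, without the RE condition). *Under Assumptions 4.1 and 4.2, suppose that $\|\beta^*\|_1\ge c$ for some $c\in(0,1]$. Fix any constants*

$$C_1\ge \frac{12}{c},\qquad C_2\ge6,\qquad C'\ge\frac{10K^2}{c\sqrt r},\qquad C''\ge\frac{18C_1C_2K^5}{\sqrt r}.$$

*Set $\lambda=C_1K^2\sqrt{\log d/(rn)}\,\|\beta^*\|_1$, $\lambda'=C_2K^2M\sqrt{\log d/n}$ and*

$$t=C'M\sqrt{\frac{\log d}{N}}\,\|\beta^*\|_1+C''\max(s,s')M\frac{m\log d}{N}\|\beta^*\|_1 .$$

*Then (4.3) holds with probability at least $1-4m/d$, and hence at least $1-18m/d-4/d$.*

**Remark 4.5.** The corollary spells out three conventions of the original proof.

1. TG treat $K$ and $r$ as constants and absorb them into $C'$ and $C''$ (their Appendix B.1).
2. Their error bound is also twice the threshold (their (A.4)). The factor 2 is absorbed into the constants of their statement.
3. They absorb the error of the sample means into a multiple of $\|\beta^*\|_1$ (the display after their (C.1)). This requires $\|\beta^*\|_1\ge c$. Such a bound follows from the separation of the classes assumed in condition (C1) of Cai and Liu (2011).

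Without the third convention, the bound (1.1) is false. Take $\Sigma^*=I$, $m=1$, $d=100$, $r=1/2$, $\mu_2=0$ and $\mu_1=\pm\alpha e_1$ with $\alpha>0$. The tuning parameters are the same for both signs. Given any constants, fix $N$ so large that the claimed $\ell_\infty$ bound is below $\alpha$ and the RE condition has probability at least $0.99$. This choice does not depend on $\alpha$. The sign of $\bar\beta_1$ would then be correct with probability above $3/4$ under both laws. That is impossible for small $\alpha$, because the total variation distance between the two laws tends to zero. Theorem 4.3 accounts for the error of the means through the term $r^{-1/2}$, and so applies to every $\beta^*$.

**Remark 4.6.** The other guarantees of TG for $\bar\beta$ follow at once. If $m\lesssim\sqrt{N/\log d}/\max(s,s')$, the threshold in Corollary 4.4 is of order $M\|\beta^*\|_1\sqrt{\log d/N}$, which gives their Corollary 4.8. If $\min_{j\in S}|\beta_j^*|>2t$, the conclusion of Theorem 4.3 implies $\operatorname{sign}(\bar\beta)=\operatorname{sign}(\beta^*)$, which gives their Theorem 4.10 and Corollary 4.11.

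## 5 Conclusions and Future Work

We derived the error bounds for distributed sparse LDA from a deterministic lemma, a scalar tail lemma and an identity. At the tuning level of TG, no restricted eigenvalue theory is needed. Normality enters only through Lemma A.2, so an extension to other distributions requires only a replacement for that lemma. It would be interesting to find an equally short argument for the smaller tuning level of Cai and Liu (2011), which scales with $\|\beta^*\|_2$.

## A Proof of the Main Theory

We begin by stating the two lemmas, whose proofs are in Appendix B. The first is deterministic and applies to both (3.1) and (3.2).

**Lemma A.1.** *Under Assumption 4.1, suppose that $A\in\mathbb R^{d\times d}$ and $y,x^*\in\mathbb R^d$ satisfy*

$$\|A-\Sigma^*\|_{\infty,\infty}\|x^*\|_1+\|y-\Sigma^*x^*\|_\infty\le\tau .$$

*Then $x^*$ is feasible for $\min\{\|x\|_1:\|Ax-y\|_\infty\le\tau\}$, and every minimizer $\widehat x$ satisfies $\|\widehat x-x^*\|_1\le8K\|x^*\|_0\,\tau$.*

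For a nonempty set $L\subseteq[m]$, let $\widehat\mu_d^{L}$ and $\widehat\Sigma^{L}$ be the averages of $\widehat\mu_d^{(l)}$ and $\widehat\Sigma^{(l)}$ over $l\in L$.

**Lemma A.2.** *Fix vectors $a,b$ with $a^\top\Sigma^*a\le K$ and $b^\top\Sigma^*b\le K$. Each of the following inequalities fails with probability at most $2\exp(-|L|n\delta^2/8)$:*

$$|a^\top(\widehat\mu_d^{L}-\mu_d)|\le K\delta/\sqrt r\qquad(\delta>0),\tag{A.1}$$

$$|a^\top(\widehat\Sigma^{L}-\Sigma^*)b|\le K(\delta+2/n)\qquad(0<\delta\le1).\tag{A.2}$$

Every Euclidean unit vector is an admissible choice of $a$ or $b$. So is $\theta_j^*$, because $\theta_j^{*\top}\Sigma^*\theta_j^*=\Theta^*_{jj}\le K$.

### A.1 Proof of Theorem 4.3

*Proof.* It suffices to prove $\|\beta^{\mathrm{avg}}-\beta^*\|_\infty\le t$. Thresholding then sets every coordinate outside $S$ to zero and moves each remaining coordinate by at most $t$. Hence $|\bar\beta_j-\beta_j^*|\le2t\,\mathbb 1(j\in S)$, which implies (4.3).

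We may assume $d\ge5$, since otherwise the claim is vacuous. Put $\epsilon=\sqrt{\log d/n}$, and suppose first that $5\epsilon\le1$. Then $2/n\le2\epsilon^2\le\epsilon$.

Apply Lemma A.2 to each single machine, with coordinate vectors and $\delta=5\epsilon$. This gives

$$\|\widehat\mu_d^{(l)}-\mu_d\|_\infty\le5K\epsilon/\sqrt r,\qquad\|\widehat\Sigma^{(l)}-\Sigma^*\|_{\infty,\infty}\le6K\epsilon\qquad(l\in[m]).\tag{A.3}$$

Apply it also to $L=[m]$, with $\delta=5\epsilon/\sqrt m$, $a=\theta_j^*$ and a unit vector $b$ such that $\beta^*=\|\beta^*\|_2\,b$. Since $\mu_d=\Sigma^*\beta^*$, this gives

$$\big|\theta_j^{*\top}(\widehat\mu_d^{[m]}-\widehat\Sigma^{[m]}\beta^*)\big|\le5K\big(\|\beta^*\|_2+r^{-1/2}\big)\sqrt{\frac{\log d}N}+\frac{2K\|\beta^*\|_2}{n}\qquad(j\in[d]).\tag{A.4}$$

We have used $m(d^2+d)+2d\le2md^2$ scalar inequalities, each failing with probability at most $2d^{-3}$. Thus (A.3) and (A.4) hold together with probability at least $1-4m/d$. We work on this event.

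Fix a machine and omit its superscript. By (A.3) and (4.1), Lemma A.1 applies with $A=\widehat\Sigma$ and $(y,x^*,\tau)$ equal to either $(\widehat\mu_d,\beta^*,\lambda)$ or $(e_j,\theta_j^*,\lambda')$. Therefore $\beta^*$ and $\theta_j^*$ are feasible, and

$$\|\widehat\beta-\beta^*\|_1\le8Ks\lambda,\qquad\|\widehat\theta_j-\theta_j^*\|_1\le8Ks'\lambda'.$$

Since $\widehat\Sigma$ is symmetric, (3.3) can be written as

$$\widetilde\beta_j-\beta_j^*=\theta_j^{*\top}(\widehat\mu_d-\widehat\Sigma\beta^*)+(\widehat\beta-\beta^*)^\top(e_j-\widehat\Sigma\theta_j^*)+(\widehat\theta_j-\theta_j^*)^\top(\widehat\mu_d-\widehat\Sigma\widehat\beta).\tag{A.5}$$

Each of the last two terms pairs the error of one program with the residual of a feasible point of the other. By Hölder's inequality, their absolute values sum to at most $8K(s+s')\lambda\lambda'$.

The average of the first term over the machines is bounded in (A.4). The last summand of (A.4) is at most $\lambda\lambda'$, because (4.1) and $KM\ge1$ give $\lambda\lambda'\ge36K\|\beta^*\|_1/n$. Averaging (A.5) and using (4.2) therefore yields $\|\beta^{\mathrm{avg}}-\beta^*\|_\infty\le t$.

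It remains to treat $5\epsilon>1$, in which case all the programs return zero. Indeed, $\lambda'\ge1$, so $\widehat\theta_j^{(l)}=0$. Since (A.1) allows any $\delta>0$, the bounds on the means in (A.3) still hold with probability at least $1-2m/d^2$. They give

$$\|\widehat\mu_d^{(l)}\|_\infty\le K\|\beta^*\|_1+5K\epsilon/\sqrt r\le\lambda,$$

so $\widehat\beta^{(l)}=0$. Hence $\|\beta^{\mathrm{avg}}-\beta^*\|_\infty=\|\beta^*\|_\infty\le\lambda\le\lambda\lambda'\le t$. □

### A.2 Proof of Corollary 4.4

*Proof.* We have

$$\|\beta^*\|_2+r^{-1/2}\le\|\beta^*\|_1+r^{-1/2}\le\frac{2\|\beta^*\|_1}{c\sqrt r}.$$

The conditions on $C_1$ and $C_2$ thus imply (4.1). Since $KM\ge1$, the first term of (4.2) is at most $C'M\|\beta^*\|_1\sqrt{\log d/N}$. The second term satisfies

$$9K(s+s')\lambda\lambda'\le\frac{18C_1C_2K^5}{\sqrt r}\max(s,s')M\frac{m\log d}{N}\|\beta^*\|_1 .$$

So (4.2) holds, and Theorem 4.3 applies. □

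## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

*Proof.* Every $x$ in the ball $\|x\|_1\le\|x^*\|_1$ satisfies

$$\|(Ax-y)-\Sigma^*(x-x^*)\|_\infty=\|(A-\Sigma^*)x-(y-\Sigma^*x^*)\|_\infty\le\tau .$$

Taking $x=x^*$ shows that $x^*$ is feasible, so $\widehat x$ lies in the ball. Taking $x=\widehat x$ then shows that $h=\widehat x-x^*$ satisfies $\|\Sigma^*h\|_\infty\le2\tau$.

Let $T=\operatorname{supp}(x^*)$. From $\|x^*\|_1\ge\|\widehat x\|_1\ge\|x^*\|_1-\|h_T\|_1+\|h_{T^c}\|_1$ we get $\|h\|_1\le2\|h_T\|_1$. Consequently

$$\|h\|_1^2\le4|T|\,\|h\|_2^2\le4K|T|\,h^\top\Sigma^*h\le8K|T|\,\tau\|h\|_1,$$

by the Cauchy–Schwarz inequality, Assumption 4.1 and Hölder's inequality, in that order. □

### B.2 Proof of Lemma A.2

*Proof.* Put $k=|L|$. The variable $a^\top(\widehat\mu_d^L-\mu_d)$ is centered Gaussian with variance at most $2K/(krn)$. Hence (A.1) fails with probability at most $2\exp(-Kkn\delta^2/4)$, which suffices because $K\ge1$.

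For (A.2), the case $a=0$ or $b=0$ is trivial. By homogeneity, we may assume $a^\top\Sigma^*a=b^\top\Sigma^*b=1$ and prove the bound without the factor $K$.

Multiply the data matrix of each class on each machine (one observation per row) on the left by an orthogonal matrix whose first row is constant. The rows after the first are then independent $N(0,\Sigma^*)$ vectors, and their outer products sum to the scatter matrix of that class. Thus

$$kn\,\widehat\Sigma^L=\sum_{i=1}^{k(n-2)}Z_iZ_i^\top,\qquad Z_i\ \text{i.i.d. } N(0,\Sigma^*).$$

With $\rho=a^\top\Sigma^*b\in[-1,1]$ and $\xi_i=(a^\top Z_i)(b^\top Z_i)-\rho$, it follows that

$$a^\top(\widehat\Sigma^L-\Sigma^*)b=\frac1{kn}\sum_i\xi_i-\frac{2\rho}{n}.\tag{B.1}$$

Let $p=(1+\rho)/2$, and let $g,g'$ be independent standard normal variables. The pair $(a^\top Z_i,b^\top Z_i)$ has the same law as the pair $\sqrt p\,g\pm\sqrt{1-p}\,g'$. So $\xi_i$ has the law of the convex combination $p(g^2-1)+(1-p)(1-g'^2)$. For $|u|\le1/4$,

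$$\log\mathbb E e^{u(g^2-1)}=-u-\tfrac12\log(1-2u)\le\frac{u^2}{1-2|u|}\le2u^2 .$$

By convexity of the exponential, $\mathbb Ee^{u\xi_i}\le e^{2u^2}$ in the same range. Markov's inequality with $u=\pm\delta/4$ now gives

$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>kn\delta\Big)\le2\exp\Big(\frac{kn\delta^2}8-\frac{kn\delta^2}4\Big)=2e^{-kn\delta^2/8}.$$

Together with (B.1), this proves (A.2). □
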